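# When Can Newton's Method Converge to a Wrong Low-Rank Completion? Sharp Step-Size Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton's method and alternating minimization complete a low-rank matrix by fitting the same polynomial equations, and both are at rest at a spurious local minimum of the squared residual. Alternating minimization can be trapped at such a point. We ask whether Newton's method can, and show that the answer depends on its step size θ. For rank-one matrices, on every sampling pattern and for arbitrary column-wise measurements, every spurious solution with a full-rank Jacobian is unstable if θ ≥ 2/3. From almost every initial point, any limit of the usual full-step method with a full-rank Jacobian is therefore the true matrix. The constant 2/3 is optimal, and in higher rank no θ < 2 has this property on all patterns. For matrix sensing of any rank, the restricted isometry threshold for the same property is exactly max{1, θ}/2. Steps longer than one thus pass the sharp threshold 1/2 for the absence of spurious local minima, and cover every operator that is injective on matrices of rank at most r. With Gaussian measurements and rank small relative to the dimensions, a dimension-free θ < 2 suffices at any fixed oversampling ratio above one. The results identify the possible limits of the iteration; they do not assert that it converges.**

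***Index Terms*—Low-rank matrix completion, matrix sensing, Newton's method, spurious local minima, step size, restricted isometry.**

## I. Introduction

THIS paper studies the limits that Newton's method can reach when it is used to recover a low-rank matrix from a few entries or linear measurements. The standard approaches to this recovery problem include nuclear norm minimization [1], [2] and alternating minimization [3]. Ashraphijuo, Wang and Zhang [4] fix an identity block in one factor of the matrix and solve the resulting polynomial equations by Newton steps with a pseudoinverse, i.e., by undamped Gauss–Newton steps. They analyze the method near the true solution, and report that it succeeds at sampling rates where alternating minimization fails. Related Gauss–Newton methods have since been proved to converge from a good initial point under random sampling or restricted isometry [5]–[7].

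Far from the true solution, most of what is known concerns the landscape of the squared residual. Under random sampling, a regularized objective has no spurious local minima [8], whereas on general patterns there can be exponentially many, even in rank one [9]. For matrix sensing at the true rank, spurious local minima are absent if the restricted isometry constant is below 1/2, and this threshold is sharp [10]–[12]. Beyond it, existing remedies enlarge the search space or add escape steps [11], [13], [14].

The method of [4] has no line search, so a local minimum need not attract it. This raises a question that the landscape does not settle: can Newton's method converge to the spurious minima that trap alternating minimization? It is classical that the local Gauss–Newton rate is governed by the residual and the curvature of the model [15]. Bock observed that full steps avoid those large-residual minima that are statistically unstable [16], [17], and the selection of minima by stability has also been studied for gradient methods [18]. These works give a criterion at a given point. We are not aware of an earlier result showing that *all* spurious minima of a low-rank recovery problem violate it.

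In this paper, we prove results of this kind with optimal constants. For rank-one completion, Newton's method is repelled by spurious solutions once its step size is at least 2/3, with no assumption on incoherence or on the sampling pattern. The full step also finds the correct signs under any noise that preserves the observed signs. For matrix sensing of any rank, a step size $\theta\in(1,2)$ raises the threshold from $1/2$ to exactly $\theta/2$, without additional variables. As in [4], we work at points where the Jacobian has full column rank.

Section II sets up the equations and the algorithm. Section III contains the main result for rank-one matrices. Section IV shows that it is sharp and treats noise. Section V turns to matrix sensing, and Section VI gives the conclusions.

## II. Matrix Completion

### A. Background

Let $U\in\mathbb R^{n_1\times n_2}$ have rank $r$, where $1\le r<\min\{n_1,n_2\}$. We observe $b=\mathcal A(U)+w$, where $\mathcal A$ is linear. The noise $w$ is zero unless stated otherwise. In matrix completion, $\mathcal A$ returns the entries indexed by a set $\Omega$, which we also regard as a bipartite graph on the rows and columns. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

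Following [4], fix a set $\mathcal I$ of $r$ pivot rows and look for $\hat U=XY$ with $X\in\mathbb R^{n_1\times r}$, $Y\in\mathbb R^{r\times n_2}$ and $X(\mathcal I,:)=I_r$. Let $z$ collect the $D=r(n_1+n_2-r)$ free entries, and define

$$p(z)=\mathcal A(XY)-b,\qquad f(z)=\tfrac12\|p(z)\|^2,\qquad R=\mathcal A^*(p(z)). \tag{1}$$

We call $z$ *regular* if $\nabla p(z)$ has full column rank, and *stationary* if $\nabla f(z)=0$.

### B. Stationary Points of the Polynomial Equations

A direction is a pair $(A,B)\in\mathbb R^{n_1\times r}\times\mathbb R^{r\times n_2}$, and it is *admissible* if $A(\mathcal I,:)=0$. Define

$$G(A,B)=\|\mathcal A(AY+XB)\|^2,\qquad S(A,B)=2\langle R,AB\rangle. \tag{2}$$

On admissible directions, $G$ is the quadratic form of $\nabla p^\top\nabla p$, and $G+S$ is that of $\nabla^2f$. At a regular point $Y$ has rank $r$, since otherwise $AY=0$ for some nonzero admissible $A$.

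At a regular stationary point, the matrix $(\nabla p^\top\nabla p)^{-1}\nabla^2f$ is diagonalizable with real eigenvalues. Its extreme eigenvalues $h_{\min}$ and $h_{\max}$ are the extreme values of $1+S/G$ over nonzero admissible directions. Both equal one if $p=0$, and the point is a strict local minimum if $h_{\min}>0$. The next lemma lets us test them with any direction.

*Lemma 1:* For any data $b$, a regular stationary point satisfies $X^\top R=0$ and $RY^\top=0$. Moreover, every direction satisfies

$$(h_{\min}-1)\,G\le S\le(h_{\max}-1)\,G, \tag{3}$$

and $G(A,B)=0$ implies $AY+XB=0$.

*Proof:* Stationarity says that $X^\top R=0$ and that the rows of $RY^\top$ outside $\mathcal I$ vanish. Hence $(RY^\top)(\mathcal I,:)=X^\top RY^\top=0$ as well. Given $(A,B)$, put $K=A(\mathcal I,:)$. The direction $(A-XK,B+KY)$ is admissible and has the same value of $AY+XB$. By the two identities just proved, it also has the same value of $S$. The remaining claims hold for admissible directions, and so they hold in general. ■

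Consider rank-one completion, with factors $x$ and $y^\top$, at a stationary point with no zero coordinate. Write $A(i)=x_i\alpha_i$ and $B(j)=y_j\beta_j$. Then $G=\sum_\Omega\hat U_{ij}^2(\alpha_i+\beta_j)^2$, so the point is regular if $\Omega$ is connected. The numbers $p_{ij}\hat U_{ij}$ sum to zero along every row and column, which gives $S=\sum_\Omega p_{ij}\hat U_{ij}(\alpha_i+\beta_j)^2$. For connected $\Omega$ we obtain

$$\min_\Omega\Big(2-\frac{b_{ij}}{\hat U_{ij}}\Big)\le h_{\min}\le h_{\max}\le\max_\Omega\Big(2-\frac{b_{ij}}{\hat U_{ij}}\Big). \tag{4}$$

*Example 1:* Even a constant matrix can have many spurious minima. Let $m$ be even and $k\ge m+2$. Index both the rows and the columns by pairs $(a,l)$ with $1\le a\le m$ and $1\le l\le k$. Observe the entry $((a,l),(a',l'))$ if $a=a'$ or $l=l'$, and let every entry of $U$ equal $k+m-1$.

Choose signs $s_1,\dots,s_m$ with zero sum, the block of the pivot row being positive. Put $x_{(a,l)}=s_a$ and $y_{(a,l)}=(k-1)s_a$. A row or column in block $a$ has $k+m-1$ neighbors, whose signs sum to $(k-1)s_a$. Substitution then shows that the point is stationary. By (4),

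$$2-q\le h_{\min}\le h_{\max}\le2+q,\qquad q=1+\frac{m}{k-1}<2. \tag{5}$$

This gives $\frac12\binom{m}{m/2}$ strict local minima, in each of which half of the entries have the wrong sign. Taking $\alpha=-\beta$ to be the indicator of the negative blocks shows that $h_{\max}=2+q$. In the smallest case, $U$ is the $8\times8$ matrix of fives with 40 observed entries, $\hat U$ has entries $\pm3$, and $h_{\max}=11/3$.

*Remark 1:* A regular strict local minimum traps alternating minimization. By Lemma 1, both least-squares subproblems have unique solutions nearby. One sweep, followed by restoring the identity block, is therefore a continuous map that fixes the point and does not increase $f$. Such a map leaves arbitrarily small sublevel neighborhoods of the point invariant.

### C. The Algorithm

Newton's method with step size $\theta\in(0,2)$ is the iteration

$$z_n=N(z_{n-1}),\qquad N(z)=z-\theta\,(\nabla p(z))^\dagger p(z). \tag{6}$$

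The algorithm of [4] is the case $\theta=1$. If $z_n$ converges to a regular point, we call that point the *regular limit* from $z_0$. It is stationary, because $N$ is continuous there. "Almost every" refers to Lebesgue measure on $\mathbb R^D$, so our results apply to any initialization after an arbitrarily small random perturbation with a density.

## III. Convergence Analysis

At a regular stationary point, differentiating (6) gives

$$\nabla N=I-\theta\,(\nabla p^\top\nabla p)^{-1}\nabla^2f. \tag{7}$$

Ostrowski's theorem therefore takes the following form.

*Proposition 1:* [19] If a regular stationary point has $h_{\min}>0$ and $\theta h_{\max}<2$, then (6) converges to it from every sufficiently close initial point.

In particular, a regular exact solution attracts the iteration for every $\theta\in(0,2)$. We first prove a converse to Proposition 1, and then bound $h_{\max}$ at all other regular stationary points.

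The usual form of the converse, as in [20], assumes that $\nabla N$ is nonsingular. For $\theta=1$ this can fail everywhere: a column observed exactly in the pivot rows is solved in one step. We avoid this assumption by combining the standard invariant cone argument with the fact that $N$ is rational.

*Lemma 2:* For any $\mathcal A$, $b$ and $\theta$, and for almost every $z_0$, a regular limit from $z_0$ satisfies $h_{\min}\ge0$ and $\theta h_{\max}\le2$.

*Proof:* Let $\mathcal F$ be the set of regular stationary points that violate one of the two inequalities. We may assume that it is nonempty.

Let $\mathcal D_k$ be the set of $z_0$ for which $z_0,\dots,z_{k-1}$ are regular. It is the complement of an algebraic set and contains $\mathcal F$, so it is open and has full measure. The iterate $N^k$ is rational on $\mathcal D_k$, so $\nabla N^k$ attains its maximal rank $\rho_k$ almost everywhere. By the chain rule $\rho_k$ is nonincreasing, and hence it is constant for $k\ge m$, for some $m\ge1$.

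Call $z_0$ *typical* if $z_0\in\mathcal D_k$ and $\operatorname{rank}\nabla N^k(z_0)=\rho_k$ for all $k$. Almost every point is typical. For a typical point, the product $\nabla N^{k+m}(z_0)=\nabla N^m(z_k)\nabla N^k(z_0)$ has rank $\rho_m$, and its left factor has rank at most $\rho_m$. Thus

$$\operatorname{range}\nabla N^{k+m}(z_0)=\operatorname{range}\nabla N^m(z_k). \tag{8}$$

Fix $\bar z\in\mathcal F$. By (7), $T=\nabla N(\bar z)$ has a real eigenbasis and an eigenvalue of modulus greater than one. In this basis write $v=(v',v'')$, where $v'$ corresponds to the eigenvalues of modulus greater than one. Choose $\epsilon>0$ so that these moduli are at least $1+3\epsilon$. Use the norm $|v|=\max\{\|v'\|,\|v''\|\}$ and the open cone $\mathcal K=\{v:\|v''\|<\|v'\|\}$.

If $|\tilde T-T|\le\epsilon$ in the induced operator norm and $v\in\mathcal K$, then $\|(\tilde Tv)'\|\ge(1+2\epsilon)|v|$ and $\|(\tilde Tv)''\|\le(1+\epsilon)|v|$. Hence

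$$\tilde Tv\in\mathcal K,\qquad|\tilde Tv|\ge(1+2\epsilon)|v|. \tag{9}$$

Let $\mathcal B$ be a closed ball of regular points around $\bar z$ on which $|\nabla N-T|\le\epsilon$. Let $\Lambda$ be the set of points whose entire orbit lies in $\mathcal B$. Averaging $\nabla N$ over a segment shows that (9) also governs the difference of two orbits in $\mathcal B$. Since $\mathcal B$ is bounded, no two points of $\Lambda$ differ by an element of $\mathcal K$.

Let $\mathcal Z_k$ be the Borel set of typical $z_0$ with $z_k\in\Lambda$, and take $z_0\in\mathcal Z_k$. By (9), $\nabla N^m(z_k)$ maps $\mathcal K$ into itself. By (8), there is then a vector $v$ with $\nabla N^{k+m}(z_0)v\in\mathcal K$. For $z$ in a small ball $\mathcal O$ around $z_0$, the vectors $\nabla N^{k+m}(z)v$ stay in a convex subset of $\mathcal K$.

Two distinct points of $\mathcal O\cap\mathcal Z_k$ on a line parallel to $v$ would therefore be sent by $N^{k+m}$ to points of $\Lambda$ that differ by an element of $\mathcal K$. So each such line contains at most one point of $\mathcal O\cap\mathcal Z_k$, and this set is null by Fubini's theorem. Countably many balls $\mathcal O$ cover $\mathcal Z_k$, so $\mathcal Z_k$ is null.

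Finally, the interiors of countably many balls $\mathcal B$ cover $\mathcal F$. A typical orbit that converges to a point of $\mathcal F$ eventually stays in one of them, and so it starts in one of countably many null sets. ■

We say that the measurements are *column-wise* if $\mathcal A(Z)=(C_jZ(:,j))_{j=1}^{n_2}$ for some real matrices $C_j$. This includes matrix completion on any pattern, weighted completion, and the column-wise sensing model of [4]. Our main result places no condition on the $C_j$.

*Theorem 1:* Let $r=1$ and let the measurements be column-wise. Then every regular stationary point with $XY\ne U$ has $h_{\max}>3$.

*Proof:* Write $U=x^*(y^*)^\top$ and $XY=xy^\top$. The residual of column $j$ is $p_j=y_jC_jx-y_j^*C_jx^*$. Stationarity in $y_j$ gives

$$\langle p_j,C_jx\rangle=0,\qquad\text{and hence}\qquad\|p_j\|^2=-y_j^*\langle p_j,C_jx^*\rangle. \tag{10}$$

Regularity gives $C_jx\ne0$. If $y_j^*=0$, then $p_j=0$ by (10), and so $y_j=0$. We can therefore write $y_j=\lambda_jy_j^*$ for every $j$. For $\tau\ge0$, consider the direction

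$$A=-x^*,\qquad B(j)=(\lambda_j^2+\tau)\,y_j^*. \tag{11}$$

The $j$-th block of $\mathcal A(AY+XB)$ is $\lambda_jp_j+\tau y_j^*C_jx$, and its two terms are orthogonal by (10). Thus

$$G=\sum_j\lambda_j^2\|p_j\|^2+\tau^2\sum_j(y_j^*)^2\|C_jx\|^2.$$

The second identity in (10) gives

$$S=-2\sum_jB(j)\langle p_j,C_jx^*\rangle=2\sum_j(\lambda_j^2+\tau)\|p_j\|^2.$$

Subtracting, we obtain

$$S-2G=2\tau\|p\|^2-2\tau^2\sum_j(y_j^*)^2\|C_jx\|^2. \tag{12}$$

If $p\ne0$, this is positive for small $\tau>0$, and (3) yields $h_{\max}>3$.

It remains to show that $p=0$ forces $XY=U$. In that case $G=0$ at $\tau=0$, so Lemma 1 gives $\lambda_j(y_jx-y_j^*x^*)=0$ for all $j$. Some $y_j$ is nonzero, and hence $x^*=cx$ for a scalar $c$. Now $0=p_j=(y_j-cy_j^*)C_jx$ gives $y=cy^*$, so $XY=U$. ■

*Corollary 1:* Let $r=1$, let the measurements be column-wise, and let $2/3\le\theta<2$. For almost every $z_0$, a regular limit of (6) satisfies $XY=U$. In particular, for completion on a connected pattern and almost every $z_0$, any limit $XY$ without a zero row or column equals $U$.

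*Proof:* A regular limit with $XY\neq U$ has $\theta h_{\max}>2$ by Theorem 1, so Lemma 2 applies. On a connected pattern, every point with no zero coordinate is regular, by the formula for $G$ preceding (4). ■

For the algorithm of [4], Theorem 1 says that $\nabla N$ has an eigenvalue below $-2$ at every regular spurious solution. The method is repelled because it overshoots. In the $8\times8$ case of Example 1, this eigenvalue is $-8/3$.

## IV. Sharpness and Robustness

### A. Noiseless Matrix

*1) Shorter Steps:* The constants in Theorem 1 and Corollary 1 are optimal. In Example 1, $h_{\max}=2+q$ tends to $3$ as $k\to\infty$ with $m$ fixed. For any $\theta<2/3$ and large $k$, Proposition 1 shows that each of the $\frac12\binom m{m/2}$ spurious minima attracts an open set of initial points. By the implicit function theorem, this persists under small changes of $U$. Damping the method of [4] can thus create wrong limits.

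*2) Higher Rank:* The restriction to rank one is also necessary, even if only four entries are missing. The proof perturbs an instance with two completions, a device used in [9].

*Proposition 2:* Let $r\ge2$, $n_1=n_2\ge r+3$ and $\theta\in(0,2)$. Let $\Omega$ contain all entries except $(i,i)$ for $1\le i\le4$, and let $\mathcal I=\{1,3\}\cup\{5,\dots,r+2\}$. There is a nonempty open set of rank-$r$ matrices $U$, each uniquely determined by its observed entries, for which (6) has an attracting regular fixed point with $XY\ne U$.

*Proof:* Let

$$V=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&1&1&1\\-1&-1&1&1\end{bmatrix}.$$

Both $V$ and $V-2I_4$ have rank two. Hence $U_0=\operatorname{diag}(V,I_{r-2},0)$ and $U_1=\operatorname{diag}(V-2I_4,I_{r-2},0)$ have rank $r$ and agree on $\Omega$. The rows $\mathcal I$ of $U_1$ are independent, so $U_1=XY$ at some point $\bar z$.

We check that $\bar z$ is regular. If $Z=AY+XB$ vanishes on $\Omega$, then $Z=\operatorname{diag}(d_1,\dots,d_4,0,\dots,0)$. The left kernel of $V-2I_4$ contains $(1,1,0,0)$ and $(0,0,1,1)$, and its right kernel contains $(1,1,1,-1)$ and $(1,-1,1,1)$. Pairing $Z$ with these vectors, padded with zeros, gives $d_1\pm d_2=0$ and $d_3\pm d_4=0$. So $Z=0$. For an admissible direction, the pivot rows then give $B=0$, and $A=0$ follows.

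For the data of $U_0$ we have $p(\bar z)=0$, so $h_{\min}=h_{\max}=1$. By the implicit function theorem, every $U$ near $U_0$ has a regular stationary point near $\bar z$ with $h_{\min}$ and $h_{\max}$ near one. It is attracting by Proposition 1, and its product is near $U_1\ne U_0$.

Finally, restrict $U$ to the open dense set on which all $r\times r$ minors are nonzero. Given $i\le4$, choose distinct $i',i''\in\{1,\dots,4\}\setminus\{i\}$. The submatrix with rows $\{i,i',5,\dots,r+3\}$ and columns $\{i,i'',5,\dots,r+3\}$ lacks only the entry $(i,i)$. The vanishing of its determinant determines that entry. ■

### B. Noisy Matrix

The spurious minima in Example 1 have wrong signs. The full step excludes sign errors even if the magnitudes of the observations are corrupted arbitrarily.

*Theorem 2:* Consider rank-one completion on any pattern. Suppose that $U$ has no zero entry and that $b_{ij}U_{ij}>0$ on $\Omega$. If $1\le\theta<2$, then for almost every $z_0$, a regular limit satisfies $\hat U_{ij}U_{ij}>0$ for all $i$ and $j$. For every $\theta<1$ there is an instance for which this fails.

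*Proof:* Changing the signs of columns and non-pivot rows, we may assume that $U$ and $b$ are positive. By Lemma 2 it suffices to consider a regular stationary point with $h_{\max}\le2$.

Let $\Omega_-$ be the set of observed positions with $\hat U_{ij}<0$, and take $A(i)=|x_i|$ and $B(j)=-|y_j|$. Since $\sum_\Omega p_{ij}\hat U_{ij}=0$,

$$G=4\sum_{\Omega_-}\hat U_{ij}^2,\qquad S=-2\sum_\Omega p_{ij}\big(|\hat U_{ij}|-\hat U_{ij}\big)=G+4\sum_{\Omega_-}b_{ij}|\hat U_{ij}|.$$

By (3), $\Omega_-$ is empty.

Consider the subgraph of $\Omega$ induced by the nonzero coordinates, and let $\mathcal C$ be the component of the pivot row. All coordinates in $\mathcal C$ are positive. The admissible direction that equals $(x,-y^\top)$ outside $\mathcal C$ and zero on $\mathcal C$ has $G=0$. By regularity, all coordinates outside $\mathcal C$ vanish, so $x,y\ge0$.

If $x_i=0$, stationarity gives $\sum_{j:(i,j)\in\Omega}b_{ij}y_j=0$. Then $y_j=0$ for every neighbor $j$ of $i$, which contradicts regularity. Columns are treated in the same way, so $\hat U>0$.

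For the last claim, use the pattern of Example 1 with $m=k=2$ and a positive $U$. For $0<t<1$, let $b_{ij}=(3+t)/2$ in the diagonal blocks and $b_{ij}=t$ at the other observed positions. The point $x=y=(1,1,-1,-1)^\top$ is stationary, and (4) gives $h_{\min}\ge(1-t)/2$ and $h_{\max}\le2+t$. For $\theta<1$ and small $t$, it is attracting. ■

## V. Extensions

We now allow any rank and general linear measurements. Two lemmas are needed. The test direction in the first is familiar from landscape analysis, where it bounds $h_{\min}$ [21]. Reversing one sign gives a bound on $h_{\max}$.

*Lemma 3:* Suppose that $\|\mathcal A(Z)\|^2\le\beta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2$. For any data $b$, at a regular stationary point with $\sigma=\sigma_r(\hat U)$,

$$h_{\min}\le1-\frac{\|R\|}{\beta\sigma},\qquad h_{\max}\ge1+\frac{\|R\|}{\beta\sigma}. \tag{13}$$

*Proof:* We may assume that $R\ne0$. Let $u,v$ be leading singular vectors of $R$, and let $u_r,v_r$ be $r$-th singular vectors of $\hat U$. By Lemma 1, $u\perp u_r$. Take $A=uv_r^\top Y^\dagger$ and $B=\pm X^\dagger u_rv^\top$. Then $AY+XB=uv_r^\top\pm u_rv^\top$, so $G\le2\beta$. Since $Y^\dagger X^\dagger=\hat U^\dagger$, we have $AB=\pm uv^\top/\sigma$ and $S=\pm2\|R\|/\sigma$. Now apply (3). ■

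Let $P_1$ and $P_2$ be the orthogonal projectors onto the sum of the column spaces and the sum of the row spaces of $\hat U$ and $U$. Put $\Pi(Z)=P_1ZP_2$ and $E=\hat U-U$, so that $\Pi(E)=E$. The second lemma rests on the Eckart–Young theorem, a variant of which also underlies [11].

*Lemma 4:* At a regular stationary point, let $W$ be a scalar multiple of $\Pi(R)$. If $0<\gamma\le1$ and $\gamma\|W\|\le\sigma_r(\hat U)$, then $\|E-W\|_F\ge\gamma\|W\|_F$.

*Proof:* By Lemma 1, $\hat U^\top W=0$ and $W\hat U^\top=0$. Since $\operatorname{rank}P_1\le2r$, it follows that $\operatorname{rank}W\le r$. Up to zeros, the singular values of $\hat U-W$ are the $r$ singular values of $\hat U$ together with those of $W$, say $w_1,\dots,w_r$.

By the Eckart–Young theorem, $\|(\hat U-W)-U\|_F^2$ is at least the sum of the squares of the $r$ smallest of these $2r$ numbers. Replacing each $w_i$ by $\gamma w_i$ cannot increase this sum, and the numbers $\gamma w_i$ are then the $r$ smallest. ■

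### A. Matrix Sensing Under Restricted Isometry

Assume that for some $\delta\in[0,1)$,

$$(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le2r. \tag{14}$$

*Theorem 3:* Let $\theta\in(0,2)$ and $\delta_\theta=\max\{1,\theta\}/2$.

(a) If (14) holds with $\delta<\delta_\theta$, then for any noise $w$ and almost every $z_0$, a regular limit satisfies

$$\|XY-U\|_F\le\frac{(1+\delta_\theta)\sqrt{2r}}{(1-\delta)(\delta_\theta-\delta)}\,\|\mathcal A^*(w)\|. \tag{15}$$

In particular, $XY=U$ if $w=0$.

(b) For every $r$ and every $\delta\in(\delta_\theta,1)$, there is a noiseless instance that satisfies (14) and has an attracting regular fixed point with $XY\ne U$.

*Proof:* (a) By Lemmas 2 and 3, we may assume that the limit satisfies

$$\|R\|\le(1+\delta)\,\sigma\min\Big\{1,\frac2\theta-1\Big\}=(1+\delta)\,\sigma\,\frac{1-\delta_\theta}{\delta_\theta}. \tag{16}$$

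Put $W=\Pi(R)/(1-\delta^2)$. Then $\delta_\theta\|W\|\le\sigma(1-\delta_\theta)/(1-\delta)\le\sigma$, and Lemma 4 gives

$$\|E-W\|_F\ge\delta_\theta\|W\|_F. \tag{17}$$

Every matrix in the range of $\Pi$ has rank at most $2r$. On this range, the self-adjoint operator $\mathcal H=\Pi\mathcal A^*\mathcal A$ therefore has eigenvalues in $[1-\delta,1+\delta]$. Each such eigenvalue $\mu$ satisfies $|1-\delta^2-\mu|\le\delta\mu$, and hence

$$\|(1-\delta^2)E-\mathcal HE\|_F\le\delta\|\mathcal HE\|_F.$$

Substitute $\mathcal HE=(1-\delta^2)W+\Pi\mathcal A^*(w)$ and use $\|\Pi\mathcal A^*(w)\|_F\le\sqrt{2r}\,\|\mathcal A^*(w)\|$. This yields

$$\|E-W\|_F\le\delta\|W\|_F+\nu,\qquad\nu=\frac{\sqrt{2r}\,\|\mathcal A^*(w)\|}{1-\delta}. \tag{18}$$

From (17) and (18), $\|W\|_F\le\nu/(\delta_\theta-\delta)$. Since $\|E\|_F\le(1+\delta)\|W\|_F+\nu$, we obtain (15).

(b) We adapt the type of example given in [10]. Let $\mathcal H$ act on the pair of entries $(r,r)$ and $(r+1,r+1)$ by $\begin{bmatrix}1&\delta\\\delta&1\end{bmatrix}$, and multiply every other entry by $1+\delta$. Then $\mathcal A=\mathcal H^{1/2}$ satisfies (14). Take $\mathcal I=\{1,\dots,r\}$ and, padding with zeros,

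$$U=\operatorname{diag}(I_{r-1},0,1),\qquad\hat U=\operatorname{diag}(I_{r-1},\delta,0).$$

The only nonzero entry of $R=\mathcal HE$ is $R(r+1,r+1)=\delta^2-1$, so the point is stationary. It is regular because $\mathcal A$ is injective and $Y$ has rank $r$.

Let $a=A(r+1,:)$ and $c=B(:,r+1)$. Keeping only the first $r$ entries in row $r+1$ and in column $r+1$ of $AY+XB$, we find

$$G\ge(1+\delta)\big(\delta^2\|a\|^2+\|c\|^2\big)\ge2\delta(1+\delta)|ac|,\qquad|S|=2(1-\delta^2)|ac|.$$

Thus $h_{\min}\ge2-1/\delta>0$ and $\theta h_{\max}\le\theta/\delta<2$. Proposition 1 completes the proof. ■

*Remark 2:* For $\theta\le1$, the threshold is the known value $1/2$ of [10]–[12]. The new range is $1/2\le\delta<\theta/2$, where spurious local minima can exist, as the example in (b) shows for $\delta>1/2$. Rescaling $\mathcal A$ and $b$ together does not change (6). By compactness, every operator that is injective on matrices of rank at most $r$ satisfies (14) with some $\delta<1$ after rescaling. Part (a) therefore covers every such operator, with a suitable $\theta<2$. The cost is that local convergence to $U$ becomes linear, with factor $\theta-1$.

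### B. Gaussian Measurements at Very Low Sampling Rate

For a fixed $U$, uniform injectivity is not needed. The number of measurements can then approach $D$, which is the regime of interest in [4].

*Theorem 4:* Let $\varepsilon>0$ and $\eta=800^{-(1+\varepsilon)/\varepsilon}$. Fix $U$ of rank $r$, and let $\mathcal A(Z)=(\langle Z,M_i\rangle)_{i=1}^L$, where the $M_i$ have independent $\mathcal N(0,1/L)$ entries and

$$L\ge(1+\varepsilon)(D+3r^2).$$

With probability at least $1-2e^{-L}$, for every $\theta\in[2-\eta^2,2)$ and almost every $z_0$, a regular limit satisfies $XY=U$.

*Proof:* We first bound $\mathcal A$ from above. For a set $\mathcal T$ of matrices of unit Frobenius norm, Gordon's inequality [22] states that

$$\mathbb E\sup_{Z\in\mathcal T}\|\mathcal A(Z)\|\le1+L^{-1/2}\,\mathbb E\sup_{Z\in\mathcal T}\langle\Gamma,Z\rangle,$$

where $\Gamma$ is a standard Gaussian matrix. For matrices of rank at most $4r$, the last expectation is at most $2\sqrt r(\sqrt{n_1}+\sqrt{n_2})\le\sqrt{8L}$. By Gaussian concentration, with probability at least $1-e^{-2L}$,

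$$\|\mathcal A(Z)\|\le6\|Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le4r. \tag{19}$$

Next we bound $\mathcal A$ from below by a standard net argument. Let $[P,P_\perp]$ and $[Q,Q_\perp]$ be orthogonal matrices whose first $r$ columns span the column and row spaces of $U$. If $\hat U\ne U$ has rank $r$, then

$$F:=\frac{\hat U-U}{\|\hat U-U\|_F}=[P,\;P_\perp W_1]\,K\,[Q,\;Q_\perp W_2]^\top$$

for some $W_i\in\mathbb R^{(n_i-r)\times r}$ with $\|W_i\|\le1$ and $K\in\mathbb R^{2r\times2r}$ with $\|K\|_F\le1$. These three unit balls have total dimension $D+3r^2$. Taking an $\eta$-net of each gives at most $(3/\eta)^{L/(1+\varepsilon)}$ matrices $F_0$ of rank at most $2r$. Every $F$ is within $3\eta$ of one of them, and that one has $\|F_0\|_F\ge1/2$.

If (19) holds and $\|\mathcal A(F)\|\le6\eta$, then $\|\mathcal A(F_0)\|\le24\eta$. Since $\Pr(\chi_L^2\le tL)\le(et)^{L/2}$, the latter event has probability at most $(80\eta)^L$ for each such $F_0$. The union bound is at most $(240\,\eta^{\varepsilon/(1+\varepsilon)})^L\le e^{-L}$. Thus, with probability at least $1-2e^{-L}$, we have both (19) and

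$$\|\mathcal A(\hat U-U)\|\ge6\eta\|\hat U-U\|_F\qquad\text{whenever }\operatorname{rank}\hat U=r. \tag{20}$$

Now take a regular stationary point with $E\ne0$. By (20), $\langle R,E\rangle=\|\mathcal A(E)\|^2\ge36\eta^2\|E\|_F^2>0$. Apply Lemma 4 with $\gamma=1$ and $W=\sigma\Pi(R)/\|R\|$. Expanding the square gives

$$\|E\|_F^2\ge2\langle W,E\rangle\ge\frac{72\eta^2\sigma}{\|R\|}\,\|E\|_F^2.$$

Hence $\|R\|\ge72\eta^2\sigma$, and Lemma 3 with $\beta=36$ gives $h_{\max}\ge1+2\eta^2$. Since $(2-\eta^2)(1+2\eta^2)>2$, Lemma 2 completes the proof. ■

*Remark 3:* If $r=o(n_1+n_2)$, Theorem 4 needs $(1+\varepsilon+o(1))D$ measurements. Its step size does not depend on the dimensions, the rank or the condition number of $U$. We have not optimized $\eta$, and the value given is too small to guide practice.

## VI. Conclusions

We have asked whether Newton's method can converge to the spurious minima that trap alternating minimization. For rank-one completion and column-wise sensing, almost no orbit has a wrong regular limit when $\theta\ge2/3$. This covers the algorithm of [4], and the statement fails for shorter steps and for higher ranks. Under arbitrary sign-preserving noise, the full step is the shortest one that guarantees correct signs. For matrix sensing of any rank, the sharp restricted isometry threshold is $\max\{1,\theta\}/2$.

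These results do not give global convergence. They leave open the possibility of cycles or other nonconvergent orbits, and of limits at which the Jacobian loses rank. It remains to determine when an orbit that has been repelled from a spurious minimum goes on to reach the true matrix.
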